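# A Short Proof of the Error Bounds for Direct Estimation of High Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Lu and Liu (2013) estimate the transition matrix of a Gaussian vector autoregressive (VAR) model by a linear program, and bound its error in the matrix $L_1$ and $L_{\max}$ norms. Most of their proof is spent on the concentration of sample autocovariances under temporal dependence, a step that later work handles with the Hanson–Wright inequality. We give a proof that removes the dependence instead. Adding a suitable independent Gaussian vector turns the observations into white noise, and each entry of the autocovariance error becomes a conditional expectation of an average of independent products of normal variables. Jensen's and Markov's inequalities then suffice. The complete argument takes about a page, cites no concentration theorem, and gives the original theorem with its stated constants and a smaller failure probability. It also applies to stable models of any lag.

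## 1 Introduction

Sparse vector autoregressions are a standard model for many time series observed over a short period. In the lag 1 model one observes $X_1,\ldots,X_T\in\mathbb R^d$ from a stationary process with

$$X_t=A^{\mathrm T}X_{t-1}+Z_t,\qquad Z_t\sim N_d(0,\Psi),\tag{1.1}$$

and wishes to estimate $A$ when $d$ may exceed $T$. Han, Lu and Liu (2013), henceforth HLL, minimize the sum of the absolute entries among approximate solutions of the sample Yule–Walker equation. Their estimator follows the Dantzig selector (Candès and Tao, 2007) and CLIME (Cai et al., 2011). This paper gives a simpler proof of their main result, Theorem 4.1.

We begin with the existing proofs. Each has a probabilistic part, which bounds the entrywise error of the sample autocovariances, and a shorter deterministic part. HLL treat lags 0 and 1 in separate lemmas. In each they standardize the coordinates, write products as differences of squares, and apply an inequality of Negahban and Wainwright (2011) that rests on Gaussian concentration for Lipschitz functions. Basu and Michailidis (2015, Proposition 2.4) also reduce to squares, and then use the spectral density and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The reduction to squares can be avoided by applying the Gaussian Hanson–Wright inequality to the whole trajectory, as Lamperski (2023) does for spectrum estimators. The deterministic part goes back to Cai et al. (2011), and Wang and Tsay (2022, Proposition 2) give a general form of it.

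The shortest proof we can assemble from this literature is therefore the one through the Gaussian Hanson–Wright inequality. Written in full, it expresses each entry as a quadratic form in independent normal variables, symmetrizes and diagonalizes the form, bounds its operator and Frobenius norms, and estimates the Laplace transform of a weighted sum of centered chi-square variables. Recent proofs of the inequality (Ziemann, 2025; Skórski, 2026) also pass through this diagonalization.

We replace these steps by one identity. If $(U,V)\in\mathbb R^n\times\mathbb R^n$ is centered Gaussian with covariance at most $KI_{2n}$, then on an enlarged probability space

$$U^{\mathrm T}V-\mathbb E\,U^{\mathrm T}V=K\,\mathbb E\big(G^{\mathrm T}H\mid U,V\big),\tag{1.2}$$

where $G$ and $H$ are standard Gaussian vectors *independent of each other*. This simplifies the proof in three ways. (i) The dependence and the centering disappear together, and no quadratic form remains to be diagonalized. (ii) Both lags, and both diagonal and off-diagonal entries, form a single case. (iii) The Laplace transform of $G^{\mathrm T}H$ is explicit and even, so one line handles both tails.

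The ingredients of (1.2) are classical. Comparing Gaussian vectors by adding an independent one is the device behind the covariance comparison of Anderson (1955). The behavior of centered Gaussian products under conditioning is a basic property of Wick products (Janson, 1997). Computing the Laplace transform of $G^{\mathrm T}H$ by conditioning on $G$ is standard, and is used by Rudelson and Vershynin (2013). Our contribution is to combine these facts for sample autocovariances, which we have not seen done. The deterministic part keeps the strategy of Cai et al. (2011) and HLL. We shorten it by using one residual bound twice, and by replacing the split into large and small coordinates with a scalar inequality.

Section 2 fixes notation, §3 recalls the estimator, and §4 states the results. Section 5 discusses the scope of the argument. The appendix contains the complete proofs.

## 2 Background

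For a matrix $B$, let $B_{*,j}$ be its $j$th column, $\|B\|_{\max}=\max_{i,j}|B_{ij}|$, $\|B\|_1=\max_j\sum_i|B_{ij}|$, and $\|B\|_2$ its spectral norm. The definitions give

$$\|BC\|_{\max}\le\|B\|_{\max}\|C\|_1,\qquad \|BC\|_{\max}\le\|B^{\mathrm T}\|_1\|C\|_{\max}.\tag{2.1}$$

In (1.1), the $Z_t$ are i.i.d., each is independent of $(X_r)_{r<t}$, and $A$ has spectral radius less than one. Thus $X_t=\sum_{k\ge0}(A^{\mathrm T})^kZ_{t-k}$ is a centered stationary Gaussian process. For any centered stationary process, write

$$\Sigma_h:=\mathbb E\,X_0X_h^{\mathrm T},\qquad \Sigma:=\Sigma_0,\qquad K:=2\sum_{h\in\mathbb Z}\|\Sigma_h\|_{\max}.\tag{2.2}$$

Under (1.1) we have the Yule–Walker equations $\Sigma_h=\Sigma A^h=\Sigma_{-h}^{\mathrm T}$ for $h\ge0$. Hence $\|\Sigma_h\|_{\max}\le\|\Sigma\|_2\|A\|_2^{|h|}$, and

$$K\le\frac{4\|\Sigma\|_2}{1-\|A\|_2}\qquad\text{whenever }\|A\|_2<1.\tag{2.3}$$

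## 3 Methods and Algorithms

The sample autocovariances are

$$S_h:=\frac1{T-h}\sum_{t=1}^{T-h}X_tX_{t+h}^{\mathrm T}\quad(h=0,1),\qquad S:=S_0.\tag{3.1}$$

Given $\lambda_0>0$, the HLL estimator is any solution of

$$\widehat A\in\operatorname*{argmin}_{B\in\mathbb R^{d\times d}}\sum_{i,j}|B_{ij}|\quad\text{subject to}\quad\|SB-S_1\|_{\max}\le\lambda_0.\tag{3.2}$$

The objective and the constraint both separate over columns, so (3.2) consists of $d$ linear programs. In particular, if $A$ is feasible, then a solution exists and every solution satisfies

$$\|\widehat A_{*,j}\|_1\le\|A_{*,j}\|_1\qquad(j=1,\ldots,d).\tag{3.3}$$

## 4 Theoretical Properties

For $0\le q<1$, the class of weakly sparse matrices is

$$\mathcal M(q,s,M_d):=\Big\{B:\ \max_j\sum_i|B_{ij}|^q\le s,\ \ \|B\|_1\le M_d\Big\},$$

with the convention $0^0=0$.

**Theorem 4.1** (HLL, Theorem 4.1). *Let $X_1,\ldots,X_T$ follow (1.1), with $\Sigma$ invertible, $\|A\|_2<1$, and $A\in\mathcal M(q,s,M_d)$ for some $0\le q<1$. Let $d\ge8$ and $T\ge6\log d+1$, and set*

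$$\lambda_0=\frac{32\|\Sigma\|_2\max_j\Sigma_{jj}}{\min_j\Sigma_{jj}\,(1-\|A\|_2)}\,(2M_d+3)\Big(\frac{\log d}{T}\Big)^{1/2}.$$

*With probability at least $1-4d^{-1}$, the program (3.2) has a solution, and every solution satisfies both*

$$\|\widehat A-A\|_1\le4s\big(\lambda_0\|\Sigma^{-1}\|_1\big)^{1-q}\tag{4.1}$$

*and*

$$\|\widehat A-A\|_{\max}\le2\lambda_0\|\Sigma^{-1}\|_1.\tag{4.2}$$

Substituting $\lambda_0$ gives exactly the bounds (4.1) and (4.2) of HLL, who state them with probability $1-14d^{-1}$. The conditions that $\Sigma$ be invertible and $\|A\|_2<1$ are implicit in their statement, which involves $\Sigma^{-1}$ and needs $0<\lambda_0<\infty$. Their proof ends with an $L_1$ bound larger than (4.1) by a factor $2^{1-q}$, lost when large and small coordinates are bounded separately. The proof below gives the constant as stated.

The spectral norm of $A$ enters our proof only through (2.3), so the argument also covers the lag $p$ model

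$$X_t=\sum_{k=1}^pA_k^{\mathrm T}X_{t-k}+Z_t,\qquad \det\Big(I_d-\sum_{k=1}^pA_k^{\mathrm T}z^k\Big)\ne0\ \text{ for }|z|\le1,\tag{4.3}$$

with Gaussian noise as before. Put $A=(A_1^{\mathrm T},\ldots,A_p^{\mathrm T})^{\mathrm T}$, $N=T-p+1$, and $\widetilde X_t=(X_{t+p-1}^{\mathrm T},\ldots,X_t^{\mathrm T})^{\mathrm T}$. Define $\widetilde\Sigma_h$, $\widetilde\Sigma$ and $\widetilde K$ by (2.2) for the process $(\widetilde X_t)$, and compute $S$ and $S_1$ from $\widetilde X_1,\ldots,\widetilde X_N$. The HLL estimator now solves (3.2) over $B\in\mathbb R^{dp\times d}$, with $S_1$ replaced by its first $d$ columns.

**Theorem 4.2.** *Let $(X_t)$ be the stationary solution of (4.3), with $\widetilde\Sigma$ invertible and $A\in\mathcal M(q,s,M_d)$. Then $\widetilde K<\infty$. If $dp\ge2$, $N\ge6\log(dp)+1$, and*

$$\lambda_0\ge4\widetilde K(M_d+1)\Big(\frac{\log(dp)}N\Big)^{1/2},$$

*then with probability at least $1-4(dp)^{-1}$ a solution exists, and every solution satisfies (4.1) and (4.2) with $\widetilde\Sigma$ in place of $\Sigma$.*

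No spectral norm condition is needed here. This matters because the companion matrix of (4.3) has spectral norm at least one when $p\ge2$, a limitation of such conditions noted by Basu and Michailidis (2015). Rates for general lags are already known (Wu and Wu, 2016; Krampe and Paparoditis, 2020). We include Theorem 4.2 because it follows from the same proof.

## 5 Discussions

The constant $K$ has a direct meaning in the proof: it is a variance at which any two coordinate series can be completed to white noise. The factor $1/(1-\|A\|_2)$ in Theorem 4.1 is the cost of this completion. The added noise is used only in the analysis and leaves the estimator unchanged.

Identity (1.2) relies on Gaussianity, which HLL also assume. It does not recover the full Hanson–Wright inequality, since it yields $nK^2$ where that inequality has a squared Frobenius norm. Theorem 4.1 does not need the finer quantity, and this is why the diagonalization can be dropped.

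## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

One lemma contains the whole probabilistic part.

**Lemma A.1.** *Let $(X_t)$ be a centered stationary Gaussian process in $\mathbb R^d$ with $0<K<\infty$. If $d\ge2$ and $T\ge6\log d+1$, then with probability at least $1-4d^{-1}$,*

$$\max_{h=0,1}\|S_h-\Sigma_h\|_{\max}\le\zeta:=4K\Big(\frac{\log d}T\Big)^{1/2}.$$

*Proof.* Fix $h\in\{0,1\}$ and indices $j,k$. Put $n=T-h$, $U=(X_{t,j})_{t=1}^n$ and $V=(X_{t+h,k})_{t=1}^n$. Then

$$(S_h-\Sigma_h)_{jk}=D/n,\qquad D:=U^{\mathrm T}V-\mathbb E\,U^{\mathrm T}V.$$

Let $Q$ be the $2n\times2n$ covariance matrix of $(U,V)$, which may be singular. Each lag occurs at most twice in a row of $Q$, once for $U$ and once for $V$. So the absolute row sums of $Q$ are at most $K$, and $KI_{2n}-Q$ is positive semidefinite.

Draw $(U',V')\sim N_{2n}(0,KI_{2n}-Q)$ independently of $(U,V)$. The two covariances add up to $KI_{2n}$, so

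$$G:=(U+U')/\sqrt K,\qquad H:=(V+V')/\sqrt K$$

are independent $N_n(0,I_n)$ vectors. Their off-diagonal blocks cancel, so $\mathbb E\,U'^{\mathrm T}V'=-\mathbb E\,U^{\mathrm T}V$. Since $U'$ and $V'$ have mean zero,

$$K\,\mathbb E\big(G^{\mathrm T}H\mid U,V\big)=U^{\mathrm T}V+\mathbb E\,U'^{\mathrm T}V'=D,$$

which is (1.2).

Take $\theta=(3\log d/n)^{1/2}$, so that $\theta^2\le1/2$. By the conditional Jensen inequality, and then by integrating over $H$ and $G$ in turn,

$$\mathbb E\,e^{\pm\theta D/K}\le\mathbb E\,e^{\pm\theta G^{\mathrm T}H}=\mathbb E\,e^{\theta^2\|G\|_2^2/2}=(1-\theta^2)^{-n/2}\le e^{n\theta^2}.$$

The last step uses $(1-x)^{-1}\le1+2x\le e^{2x}$ for $0\le x\le1/2$. Markov's inequality gives

$$\mathbb P\big(|D|/n>2K\theta\big)\le2e^{n\theta^2-2n\theta^2}=2d^{-3}.$$

Since $T\ge4$, we have $n\ge3T/4$ and thus $2K\theta\le\zeta$. A union bound over the $2d^2$ triples $(h,j,k)$ finishes the proof. $\square$

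*Proof of Theorem 4.1.* By (2.3), $\zeta\le16\|\Sigma\|_2(1-\|A\|_2)^{-1}(\log d/T)^{1/2}$, so $\lambda_0\ge(M_d+1)\zeta$.

Work on the event of Lemma A.1. By $\Sigma_1=\Sigma A$ and (2.1), every $B$ with $\|B\|_1\le M_d$ satisfies

$$\big\|(SB-S_1)-\Sigma(B-A)\big\|_{\max}=\big\|(S-\Sigma)B-(S_1-\Sigma_1)\big\|_{\max}\le(M_d+1)\zeta\le\lambda_0.\tag{A.1}$$

Taking $B=A$ shows that $A$ is feasible. Hence (3.3) holds, and we may also take $B=\widehat A$. Since $\widehat A$ is feasible, this gives $\|\Sigma(\widehat A-A)\|_{\max}\le2\lambda_0$. By (2.1) and the symmetry of $\Sigma^{-1}$,

$$\|\widehat A-A\|_{\max}\le\varepsilon:=2\lambda_0\|\Sigma^{-1}\|_1,$$

which is (4.2).

For real $x$ and $y$, the triangle inequality bounds $|y-x|+|x|-|y|$ by both $2|x|$ and $2|y-x|$. Let $a$ and $b$ be corresponding columns of $A$ and $\widehat A$. Since $\|b\|_1\le\|a\|_1$ by (3.3),

$$\|b-a\|_1\le\sum_i\big(|b_i-a_i|+|a_i|-|b_i|\big)\le2\sum_i\min(|a_i|,\varepsilon)\le2\varepsilon^{1-q}\sum_i|a_i|^q\le2s\varepsilon^{1-q}.$$

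Finally, $2s\varepsilon^{1-q}=2^{2-q}s(\lambda_0\|\Sigma^{-1}\|_1)^{1-q}$ and $2^{2-q}\le4$, which gives (4.1). $\square$

### A.2 Proof of Theorem 4.2

The process $(\widetilde X_t)$ is centered, stationary and Gaussian. It satisfies a lag 1 recursion whose transition matrix $\widetilde A$, the companion matrix, has spectral radius less than one by (4.3). Hence $\widetilde\Sigma_h=\widetilde\Sigma\widetilde A^h$ decays geometrically as $h\to\infty$, and $\widetilde K<\infty$.

Apply Lemma A.1 to this process, with $(dp,N)$ in place of $(d,T)$. The inequality $\lambda_0\ge(M_d+1)\zeta$ now holds by assumption. Since $X_{t+p}=A^{\mathrm T}\widetilde X_t+Z_{t+p}$, the first $d$ columns of $\widetilde\Sigma_1$ form the matrix $\widetilde\Sigma A$. The preceding proof therefore applies from (A.1) on, with $\Sigma$ replaced by $\widetilde\Sigma$, and with $\Sigma_1$ and $S_1$ replaced by the first $d$ columns of $\widetilde\Sigma_1$ and $S_1$. $\square$
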